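# SEARCHING A LEARNED PATH WITHOUT BOUNDING ITS CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a simpler proof of the main theorem of *Learning to Search Beyond Lines*, which bounds the number of function values needed to learn a curved valley floor and minimize along it. The original proof estimates the fitting error and its first two derivatives in order to bound the curvature of the objective on the fitted path. We show that the size of the error suffices. The scalar search terminates on any function, and it nearly attains the minimum of every majorant of bounded curvature. The reduced objective plus a constant is such a majorant. The argument covers the original algorithm with its original parameters and gives the same bound under weaker smoothness assumptions. We also shorten the proof of the companion separation between curves and lines.

## 1 INTRODUCTION

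In a curved valley, the best value of one coordinate depends on the other. A method that sees only function values can locate the floor at a few places, interpolate a path through them, and search that path. Anonymous (2027), henceforth LSBL, bound the total cost of this procedure in their Theorem 5. We ask how much one must know about the fitted path to prove their bound.

**The proof through path curvature.** Let $b$ be the objective along the true floor and $f$ the objective along the fitted path. The scalar search builds a parabolic envelope from samples of $f$. LSBL show that this envelope lies below $f$, which requires a bound on $f''$. They therefore estimate two derivatives of an interpolant with inexact data and pass those estimates through the chain rule.

**A comparison with the floor.** The theorem compares the returned value with $\min b$, so the envelope only has to lie below $b+\epsilon/2$. If $f\le b+\epsilon/2$, this holds at the samples. The assumed bound on $b''$ extends it between the samples by concavity. No derivative of $f$ appears.

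**Contributions.**

- *A shorter proof at full strength.* Theorem 2 is Theorem 5 of LSBL. We prove it from one elementary proposition and Lagrange's formula, using no result of LSBL (Appendices A.1–A.2).
- *Two consequences.* The objective need not be smooth away from the floor, and with extrapolated starting brackets the logarithm in the bound is paid only once (Corollaries 3 and 4).
- *An explicit descent polygon.* Independently, a closed formula replaces the recursive construction in Theorem A.16(b) of LSBL. The new polygon strictly decreases the objective at every step, which answers a question left open there (Appendix A.4).

## 2 RELATED WORK

**Elimination and learned responses.** Minimizing out one group of variables is the principle of variable projection (Golub & Pereyra, 1973). The model, the algorithm, and the query bound studied here are due to LSBL. Their Appendix A.11 contains the only earlier proof we have seen; they also state the result in a supplement that was not available to us. Their anchors use golden-section search (Kiefer, 1953), and their optional COCP proposals adapt the convolutional method of Lu (2025).

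**Envelopes and inexact values.** Search by lower envelopes goes back to Piyavskii (1972) and Shubert (1972). Two later ideas are close to ours. Bouttier et al. (2020) analyze the Piyavskii–Shubert method with deterministically perturbed values and with regularity only around an optimizer. Dym (2020) studies branch and bound with bounds that need to be valid only on cells containing a minimizer. We apply the same point of view, reading path values as perturbed values of $b$. Counting queries by their mutual separation is also known. It appears in Bouttier et al. (2020), and our count is that of LSBL's Theorem A.11, with the observation that it uses no regularity.

**Tracking and descent paths.** Predicting a moving minimizer by Lagrange extrapolation, as in Corollary 4, is the prediction step of Kamijima et al. (2025). Jarre (2013) gives lower bounds on the number of segments of a polygonal descent path, and LSBL's separation theorem is a planar counterpart.

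## 3 SEARCH ALONG A FITTED RESPONSE

**The valley model.** Let $I$ and $J$ be compact intervals with $|I|=\ell>0$ and $|J|\le W$. We can query exact values of

$$q(t,s)=b(t)+\kappa\psi(s-p(t)),\qquad (t,s)\in I\times J.$$

The assumptions are those of LSBL, and the constants are supplied.

- **(H1)** $|b''|\le M_b$ and $|p'''|\le R$.
- **(H2)** $\psi(0)=\psi'(0)=0$, $|\psi''|\le M_\psi$, and $K=\kappa M_\psi>0$.
- **(H3)** Each $q(t,\cdot)$ is strictly unimodal with minimizer $p(t)$, the *response*, which lies at least $\rho>0$ from both ends of $J$.

Minimality of $p(t)$ and Taylor's theorem give

$$b(t)\le q(t,s)\le b(t)+\tfrac K2\,(s-p(t))^2. \tag{1}$$

In particular, $\min q=\min b$.

**The scalar search.** A *safeguarded search* of a function $f$ on a compact interval $T$ has parameters $M\ge0$ and $\eta>0$. It begins with $n_0=O(1)$ samples, including both ends of $T$, and keeps every sample. On each cell $[u,v]$ between consecutive samples it forms the envelope

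$$B(t)=\frac{v-t}{v-u}f(u)+\frac{t-u}{v-u}f(v)-\frac M2(t-u)(v-t). \tag{2}$$

Let $U$ be the least sampled value and $L=\min_T B$, both updated after each sample. Each round has three steps:

1. Optionally, sample one proposed point of $T$.
2. If $U-L\le\eta$, stop and return $U$.
3. Sample a *safeguard*: a point in the middle half of a cell on which $B$ attains $L$.

The BB (branch-and-bound) variant makes no proposals, and the COCP variant proposes weighted medians. We allow arbitrary proposals, so both are covered.

**The complete method.** For a target $\epsilon\in(0,K\rho^2]$, put

$$\delta=\tfrac12\sqrt{\epsilon/K},\qquad N=\max\{1,\lceil(\ell/2)(R/\delta)^{1/3}\rceil\},\qquad h=\frac{\ell}{2N}.$$

These choices give

$$2\delta\le\rho,\qquad Rh^3\le\delta,\qquad N\le1+\ell(KR^2/\epsilon)^{1/6}. \tag{3}$$

> **Algorithm 1** (LSBL). Fix any $M\in[M_b,\;M_b+8\epsilon/h^2]$. Split $I$ into $N$ equal *leaves*. On each leaf $T=[c-h,c+h]$:
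>
> 1. **[anchors]** For $t=c-h,c,c+h$, run golden-section search on $q(t,\cdot)$ until the bracket has length at most $2\delta$. Evaluate its midpoint, the *anchor* at $t$.
> 2. **[response model]** Let $P$ be the polynomial of degree at most two through the three anchors.
> 3. **[path search]** Run a safeguarded search of $f(t)=q(t,P(t))$ on $T$ with parameters $M$ and $\eta=\epsilon/2$.
>
> Return the least evaluated value.

LSBL use these values of $\delta$, $N$, and $\eta$, with $M=M_b+95\epsilon/(12h^2)$. Since $95/12<8$, their method is an instance of Algorithm 1. The plain choice $M=M_b$ is another.

## 4 THE GUARANTEE AND ITS SCOPE

All statements are in exact arithmetic. Implied constants depend only on $n_0$, and $\log_+x=\max\{0,\log x\}$. The proofs are in Appendix A.

**Proposition 1 (Comparison with a smooth majorant).** *For any function $f:T\to\mathbb R$, a safeguarded search stops within $n_0+1+2|T|\sqrt{2M/\eta}$ evaluations. For every twice differentiable $g\ge f$ with $g''\le M$, it ends with*

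$$U-\eta\le L\le\min_T g.$$

Taking $g=b+\epsilon/2$ on each leaf gives the main theorem.

**Theorem 2 (Response acquisition and path search; LSBL, Theorem 5).** *Assume (H1)–(H3) and let $0<\epsilon\le K\rho^2$. With either COCP or BB, Algorithm 1 queries only points of $I\times J$ and returns an evaluated value at most $\min q+\epsilon$. Its number of queries is*

$$O\Big[\ell\sqrt{M_b/\epsilon}+\big(1+\ell(KR^2/\epsilon)^{1/6}\big)\big(1+\log_+(W\sqrt{K/\epsilon})\big)\Big]. \tag{4}$$

**What the proof removes.** Table 1 compares the two arguments, including the lemmas on which they rest.

Table 1: Ingredients of the two proofs, with $e=P-p$.

| Ingredient | LSBL | This paper |
|---|---|---|
| Bound on $e$ | Lagrange's formula (Lemma A.6) | same |
| Bound on $e'$ | Taylor expansions, differentiated basis (Lemma A.6) | not needed |
| Bound on $e''$ | triangular-kernel identity, twice differentiated basis (Lemma A.6) | not needed |
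| Bound on $f''$ | chain rule, bounds on $\psi'$ and $\psi''$ (Appendix A.11) | not needed |
| Envelope | two-sided estimate around $f$ (Lemma A.9) | one-sided comparison with $b+\epsilon/2$ |
| Query count | separated safeguards (Theorem A.11) | same |

The omitted estimates are not used implicitly either, since the proof works when $f''$ does not exist.

**Corollary 3 (No smoothness away from the floor).** *Theorem 2 holds for every function $q$ that satisfies (1) and (H3) with $K>0$, $b''\le M_b$, and $|p'''|\le R$.*

An example is $q=b(t)+a(t)(s-p(t))^2$ with any, possibly discontinuous, $a:I\to(0,K/2]$.

**Paying the logarithm once.** A small change to the algorithm turns the product in (4) into a sum.

**Corollary 4 (Extrapolated brackets).** *Under the assumptions of Theorem 2 or Corollary 3, compute the anchors $s_0,\dots,s_{2N}$ from left to right, sharing them between adjacent leaves. For $j\ge3$, start golden-section search from*

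$$J\cap[\hat s_j-8\delta,\hat s_j+8\delta],\qquad \hat s_j=3s_{j-1}-3s_{j-2}+s_{j-3}.$$

*The same accuracy is then reached in*

$$O\big[1+\ell\sqrt{M_b/\epsilon}+\ell(KR^2/\epsilon)^{1/6}+\log_+(W\sqrt{K/\epsilon})\big]$$

*queries.*

## 5 LIMITATIONS AND CONCLUSION

The query bound depends on the fitted path only through its distance from the valley floor. As in LSBL, the coordinates and regularity bounds are supplied, and the conditional profiles are unimodal. Our proof still provides a computable certificate: the least $L$ over all leaves, minus $\epsilon/2$, is a lower bound on $\min q$ within $\epsilon$ of the returned value. It does not provide LSBL's two-sided envelope around $f$. They use that envelope elsewhere to enclose the exact COCP median, which is not part of the theorem proved here.

## AI USE STATEMENT

An AI system produced the arguments and the text. The proofs have not been formally verified, and none relies on numerical computation.

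## REFERENCES

Anonymous. Learning to search beyond lines. Submission to *ICLR*, 2027.

Clément Bouttier, Tommaso Cesari, Mélanie Ducoffe, and Sébastien Gerchinovitz. Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390, 2020.

Nadav Dym. Quasi branch and bound for smooth global optimization. arXiv:2005.13728, 2020.

Gene H. Golub and Victor Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM Journal on Numerical Analysis*, 10(2):413–432, 1973.

Florian Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 28(3):478–484, 2013.

Tomoya Kamijima, Naoki Marumo, and Akiko Takeda. A simple yet highly accurate prediction-correction algorithm for time-varying optimization. arXiv:2504.05798, 2025.

J. Kiefer. Sequential minimax search for a maximum. *Proceedings of the American Mathematical Society*, 4(3):502–506, 1953.

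Zhipeng Lu. Convolutional optimization with convex kernel and power lift. arXiv:2503.22135, 2025.

S. A. Piyavskii. An algorithm for finding the absolute extremum of a function. *USSR Computational Mathematics and Mathematical Physics*, 12(4):57–67, 1972.

Bruno O. Shubert. A sequential method seeking the global maximum of a function. *SIAM Journal on Numerical Analysis*, 9(3):379–388, 1972.

## A PROOFS

We use two textbook facts, both also used by LSBL.

*Golden-section search* (Kiefer, 1953). For a strictly unimodal function on an interval of length $w$, $n\ge1$ evaluations give a bracket of length $w\,((\sqrt5-1)/2)^{n-1}$ containing the minimizer.

*Lagrange's formula.* If $e$ is three times differentiable on an interval containing $c\pm h$ and $c+hz$, then for some $\xi$ in that interval,

$$e(c+hz)=\tfrac{z(z-1)}2\,e(c-h)+(1-z^2)\,e(c)+\tfrac{z(z+1)}2\,e(c+h)+\tfrac{z(z^2-1)}6\,h^3e'''(\xi). \tag{A.1}$$

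### A.1 Proof of Proposition 1

*Accuracy.* On each cell, $g-B$ is concave, since $(g-B)''=g''-M\le0$. At both ends of the cell it equals $g-f\ge0$. Hence $B\le g$ on $T$, so $L\le\min_Tg$. The stopping rule gives $U-\eta\le L$.

*Cost.* Suppose a safeguard is placed in a cell of width $w$. The chord in (2) is at least $U$, so $\eta<U-L\le Mw^2/8$. Thus $M>0$, and the safeguard is at distance at least $w/4>\sqrt{\eta/(2M)}$ from all earlier samples, including the ends of $T$. There are therefore at most $|T|\sqrt{2M/\eta}$ safeguards. A round with a safeguard costs at most two evaluations, and the final round costs at most one. □

### A.2 Proof of Theorem 2

*Accuracy.* Fix a leaf $T$ and let $e=P-p$. Then $|e|\le\delta$ at the three nodes, and $|e'''|=|p'''|\le R$. For $|z|\le1$, the absolute values of the first three coefficients in (A.1) sum to $1+|z|-z^2\le5/4$. By (3),

$$|e|\le\tfrac54\delta+\tfrac16Rh^3<2\delta\le\rho\qquad\text{on }T.$$

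So $P(T)\subset J$, and (1) gives $f\le b+2K\delta^2=b+\epsilon/2$. Proposition 1 with $g=b+\epsilon/2$ and $\eta=\epsilon/2$ yields $U\le\min_Tb+\epsilon$. On a leaf containing a minimizer of $b$, this is $U\le\min q+\epsilon$.

*Cost.* On each leaf, the three anchors cost $O(1+\log_+(W\sqrt{K/\epsilon}))$ queries. By Proposition 1 and $M\le M_b+8\epsilon/h^2$, the path search costs

$$O\big(1+h\sqrt{M/\epsilon}\big)=O\big(1+h\sqrt{M_b/\epsilon}\big).$$

Summing over the $N$ leaves, with $2Nh=\ell$ and the bound on $N$ in (3), gives (4). □

### A.3 Proofs of the corollaries

*Proof of Corollary 3.* Appendix A.2 uses only the listed assumptions. □

*Proof of Corollary 4.* The nodes $t_0,\dots,t_{2N}$ have spacing $h$. Formula (A.1) for $p$ with $z=2$ gives

$$|p(t_j)-3p(t_{j-1})+3p(t_{j-2})-p(t_{j-3})|\le Rh^3\le\delta.$$

If the three preceding anchors have error at most $\delta$, then $|\hat s_j-p(t_j)|\le(3+3+1)\delta+\delta=8\delta$. The starting bracket therefore contains $p(t_j)$, and $O(1)$ queries shrink it to length at most $2\delta$. By induction, every anchor has error at most $\delta$, and all but the first three cost $O(1)$ queries. The rest of Appendix A.2 is unchanged. □

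### A.4 A strictly descending polygon in a flat valley

This part is independent of Theorem 2. It treats Theorem A.16 of LSBL. Parts (a) and (c), with their arguments, are theirs and are included for completeness. For (b), they construct vertices recursively on a level curve and count them over dyadic ranges. We give the vertices explicitly and obtain strict descent.

**Theorem A.1 (Separation of curves from lines).** *Let $F(t,s)=A(s-t^2)^2+\mu(1-t)^2$ with $A,\mu>0$, and let $x_0=(-D,D^2)$ with $D\ge1$. Call a polygon $x_0,x_1,\dots$ descending if $F\le F(x_k)$ on each segment $[x_k,x_{k+1}]$.*

*(a) A descending polygon that reaches $\{F\le\mu\}$ has at least $D(A/\mu)^{1/4}/\sqrt{8(1+D)}$ segments.*

*(b) Some descending polygon reaches this set in $1+\lceil\sqrt2\,D^{3/4}(A/\mu)^{1/4}\rceil$ segments, with $F(x_{k+1})<F(x_k)$ for every $k$.*

*(c) Parabolic fits in $s$, followed by one parabolic fit along the interpolated response, reach the minimizer $(1,1)$ in at most 13 evaluations.*

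*Proof.* Parameterize a segment by $\lambda\in[0,1]$ and let $\Delta$ be its increment in $t$. The residual $r=s-t^2$ satisfies

$$r(\lambda)=(1-\lambda)r(0)+\lambda r(1)+\lambda(1-\lambda)\Delta^2. \tag{A.2}$$

(a) Along the polygon $F\le F(x_0)$, so $|r|\le w:=(1+D)\sqrt{\mu/A}$. At $\lambda=1/2$, (A.2) gives $\Delta^2\le8w$. Since $F\le\mu$ forces $t\ge0$, at least $D/\sqrt{8w}$ segments are needed.

(b) Put $a=\sqrt{\mu D/A}$ and $n=\lceil\sqrt2\,D^{3/4}(A/\mu)^{1/4}\rceil$, so that $2D^2/n^2\le a$. Take

$$t_k=-D+D(k/n)^2,\qquad x_k=(t_k,\;t_k^2-ak/n),\qquad k=0,\dots,n.$$

On $[x_k,x_{k+1}]$ write $y=(k+\lambda)/n$. Here $\Delta=D(2k+1)/n^2$, so $\Delta\le2D/n$ and $\lambda\Delta\le2Dy/n$. Thus

$$0\le\lambda(1-\lambda)\Delta^2\le4D^2y/n^2\le2ay.$$

By (A.2), $r=-ay+\lambda(1-\lambda)\Delta^2$, so $|r|\le ay$. Convexity of the square gives $Dy^2\le t+D$. Therefore

$$F\le\mu Dy^2+\mu(1-t)^2\le\mu\,[\,t+D+(1-t)^2\,],$$

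with equality at the vertices. The right side strictly decreases for $t\le0$, so $F<F(x_k)$ on $(x_k,x_{k+1}]$. A final vertical segment from $x_n=(0,-a)$ to $(0,0)$ strictly decreases $F$ to $\mu$.

(c) Since $F$ is quadratic in $s$, nine values determine the conditional minimizers at three distinct values of $t$. Their quadratic interpolant is $t^2$. Three more values determine the parabola $F(t,t^2)=\mu(1-t)^2$, and the thirteenth evaluation is at its minimizer. □
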